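# Keep-Alive Caching for Hawkes Processes at Equal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many cold starts a keep-alive cache can avoid by using the history of arrivals when its average memory use is held fixed. Arrivals follow a stationary linear Hawkes process with a bounded, nonincreasing excitation function. We compare the optimal history-dependent policy with the fixed Time-to-Live (TTL) policy that uses the same memory. The worst-case ratio of their cold-start rates, over all parameters and memory budgets, is exactly $e$ for exponential excitation. It is exactly $4$ for log-convex excitation, a class that includes sums of exponentials and power laws. For general nonincreasing excitation it lies between $4$ and $9/2$. The lower bounds apply to every history-independent policy. They come from nearly critical processes with budgets close to permanent caching, but at every intermediate budget the worst case is still at least $e^{\gamma}\approx1.78$ for exponential excitation and $2$ for log-convex excitation.

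## 1 Introduction

A serverless provider must decide how long to keep an idle application in memory. A longer keep-alive window wastes memory, while a shorter one causes more cold starts. Narayana and Kash [2023] derive the optimal window for Hawkes arrivals, where each request makes further requests more likely. That window depends on the history of arrivals. They also find that a well-chosen fixed window, or TTL, does almost as well in simulations and on an Azure trace.

Their trace experiments compare policies through trade-off curves of cold starts against wasted memory. Their guarantees concern a weighted sum of the two. Such a guarantee does not bound the ratio of cold starts at a given amount of memory. When cold starts are rare, memory can dominate the sum, and multiplying the cold starts by a large factor may barely change it. A provider with a fixed memory budget cares about exactly this factor.

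We determine how large the factor can be. For the exponential excitation function used by Narayana and Kash, a fixed TTL has at most $e$ times the cold starts of any history-dependent policy with the same average memory. For log-convex excitation the bound is $4$. So history can remove at most a $1-1/e$ fraction of the cold starts in the first case and three quarters in the second. For arbitrary bounded nonincreasing excitation we prove a bound of $9/2$. The bounds hold for every stationary process in these classes and at every budget.

We then construct examples showing that no history-independent policy can improve on $e$ or $4$. The example for $4$ is a power law with exponent $3/2$ and a distant exponential cutoff.

Decreasing hazard rates, which determine the form of the optimal policy, are not enough for these results. A mixture of two Poisson processes already has an unbounded ratio. Our proofs use the branching structure of the Hawkes process, which limits how quickly the logarithm of a certain Laplace transform can flatten.

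## 2 Related Work

Closest to our work, Narayana and Kash [2023] introduce the model and show that a fixed window is a $2$-approximation for the weighted cost, with a refinement that uses the Hawkes parameters. Randomized ski rental gives $e/(e-1)$ for this objective [Karlin et al., 1994]. Carlsson and Eager [2018] bound the weighted cost of other policies for elastic caches, and Narayana and Kash [2026] learn and price fixed windows. These works do not bound the ratio of cold starts at equal memory.

For caches of fixed capacity, Panigrahy et al. [2022] and Carrasco et al. [2024] show that the optimal causal policy stores the objects with the highest conditional intensities. Carrasco et al. also show that, for renewal arrivals with decreasing hazard rates, the timers of Ferragut et al. [2016] are optimal in the large-cache limit. In that setting the time since the last request determines the intensity. For a Hawkes process it generally does not, and we measure the resulting loss.

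For adversarial requests, Least Recently Used (LRU) needs extra capacity to achieve a miss ratio bounded independently of the cache size [Sleator and Tarjan, 1985]. For independent requests with Zipf-like popularity, Jelenković [1999] shows that the asymptotic miss ratio of LRU to the best static policy is at most $e^\gamma$, where $\gamma$ is Euler's constant. Our $e^\gamma$ example ends in essentially his calculation. Our corollary on LRU uses its known approximation by a TTL [Che et al., 2002, Jiang et al., 2018].

Our proofs use the cluster representation of Hawkes and Oakes [1974] and a classical positivity property of Volterra equations with log-convex kernels [Miller, 1968]. Comparison with fractional linear functions is a standard idea for branching processes [Agresti, 1974]. The Gamma limit in our exponential example is the stationary counterpart of the diffusion limit of Jaisson and Rosenbaum [2015]. Our power law lies at the boundary of the range in which Jaisson and Rosenbaum [2016] obtain rough diffusions. We analyze it by adapting the Riccati argument behind Yaglom's exponential law for critical branching processes.

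## 3 Model

**Arrivals.** Requests for an application arrive at times $t_j\in\mathbb R$ according to a stationary Hawkes process with conditional intensity

$$\lambda(t)=\lambda_0+\sum_{t_j<t}\mu(t-t_j),\qquad \lambda_0>0 .$$

Throughout, the excitation function $\mu:[0,\infty)\to[0,\infty)$ is bounded and nonincreasing, and $n=\int_0^\infty\mu$ lies in $(0,1)$. The mean arrival rate is $\bar\lambda=\lambda_0/(1-n)$.

We call $\mu$ *exponential* if $\mu(s)=\alpha e^{-\beta s}$. We call it *log-convex* if it is positive and continuous and $\log\mu$ is convex. Positive sums of exponentials and shifted power laws, with or without an exponential cutoff, are log-convex.

**Cache Policy.** A policy gives the probability $\pi(t)$ that the application is in memory at time $t$, as a time-invariant function of all arrivals strictly before $t$. As in Narayana and Kash [2023], it knows the process and may load the application at any time for free.

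A policy is *history-independent* if $\pi(t)$ depends only on the time since the last arrival. This allows pre-warming, multiple windows and randomization. The TTL policy with window $\tau$ has $\pi(t)=1$ when there is an arrival in $[t-\tau,t)$, and $\pi(t)=0$ otherwise.

**Trade-off Curves.** The average memory and the cold-start rate of a policy are

$$\mathrm{mem}(\pi)=\mathbb E[\pi(0)],\qquad \mathrm{cs}(\pi)=\mathbb E[\lambda(0)(1-\pi(0))].$$

The cost studied by Narayana and Kash is $c_p\,\mathrm{mem}(\pi)+c_{cs}\,\mathrm{cs}(\pi)$ per unit time.

For a budget $b\in(0,1)$, let $\mathrm{OPT}(b)$ be the least cold-start rate among policies with $\mathrm{mem}(\pi)\le b$. It is attained by evicting when the intensity is below a threshold, with randomization at ties. Thus, if $Q$ is the quantile function of $\lambda(0)$,

$$\mathrm{OPT}(b)=\int_0^{1-b}Q(q)\,dq>0. \tag{1}$$

Exactly one window $\tau_b$ uses memory $b$ (see Equation (4)). We write $\mathrm{TTL}(b)$ for its cold-start rate and study

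$$R(b)=\frac{\mathrm{TTL}(b)}{\mathrm{OPT}(b)} .$$

## 4 Upper Bounds on Cold-Start Savings

We first check that $R(b)$ measures the value of history. We then bound it in terms of a Laplace transform, and obtain Theorem 4 by controlling that transform. All proofs are in the Appendix.

**Lemma 1.** *Every history-independent policy with $\mathrm{mem}(\pi)\le b$ has $\mathrm{cs}(\pi)\ge\mathrm{TTL}(b)$.*

Fix $b$ and let $\tau=\tau_b$. Given the arrivals before time $0$, the hazard rate of the next arrival is $h(t)=\lambda_0+\sum_{t_j<0}\mu(t-t_j)$. Define

$$X=\int_0^\tau h(t)\,dt,\qquad G(x)=-\log\mathbb E\,e^{-xX}\quad(x>0).$$

The function $G$ is smooth, strictly increasing and concave.

**Lemma 2.** *For every $x>1$,*

$$R(b)\le\frac{x\,G'(1)}{G(x)-G(1)} .$$

So $R(b)$ can be large only if $G$ flattens abruptly after $x=1$. The next lemma rules this out for Hawkes processes.

**Lemma 3.**

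1. *If $\mu$ is exponential, then $xG'(x)$ is nondecreasing.*
2. *If $\mu$ is log-convex, then $x^2G'(x)$ is nondecreasing.*
3. *For every bounded nonincreasing $\mu$, we have $G(9/5)-G(1)\ge\frac25G'(1)$.*

For part 2 we prove the stronger statement that $y\mapsto1/G(1/y)$ is concave. This property is preserved by sums and compositions, so it is suited to an induction over the generations of a cluster. The obstacle is that the map $z\mapsto1-e^{-z}$, which describes one generation, does not have it. Log-convexity lets us rewrite the cluster equation, with positive coefficients, in terms of the map $z\mapsto z+1-e^{-z}$, which does. For part 3 we instead use a weaker invariant that the original map preserves.

**Theorem 4.** *For every stationary Hawkes process as in Section 3 and every $b\in(0,1)$, we have $R(b)\le 9/2$. If $\mu$ is log-convex, then $R(b)\le4$. If $\mu$ is exponential, then $R(b)\le e$.*

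The theorem extends to a provider that coordinates many applications.

**Corollary 4.1.** *Consider independent applications, each with its own Hawkes process as in Section 3, and a time-invariant policy that may use all their histories. There is a TTL for each application that uses the same average memory as the policy gives that application, and multiplies its cold-start rate by at most the constant of Theorem 4.*

For statistically identical applications, it also applies to caches of fixed capacity.

**Corollary 4.2.** *Let $N$ independent applications with the same Hawkes law share a cache of capacity $\lfloor bN\rfloor$. As $N\to\infty$, the ratio of the miss rate of LRU to that of the optimal causal policy with free loads tends to $R(b)$. In particular, the limit is at most the constant of Theorem 4.*

## 5 Lower Bounds

### 5.1 Two Nearly Critical Families

We use two families of excitation functions, indexed by $\delta\in(0,1/2]$. Each has an associated function $\ell$:

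$$
\begin{aligned}
&\text{(E)}\qquad \mu(s)=(1-\delta)e^{-s}, &&\ell(v)=\log(1+v);\\
&\text{(P)}\qquad \mu(s)=\tfrac12(1+s)^{-3/2}e^{-\delta s}, &&\ell(v)=\frac{v}{1+v}.
\end{aligned}
$$

In both, $n\to1$ as $\delta\to0$. For $L>0$, let $Z$ be the random variable with $\mathbb E\,e^{-vZ}=e^{-L\ell(v)}$. In case (E), $Z$ has the Gamma distribution with shape $L$ and scale $1$. In case (P), it is the sum of a Poisson($L$) number of independent unit exponentials.

**Lemma 5.** *Fix either family and $L,v>0$, and set $b=1-e^{-L\ell(v)}$. There is a scale $A=A(\delta)\to\infty$ such that, with $\lambda_0=L(1-n)A$, the variable $\lambda(0)/A$ converges in distribution to $Z$ as $\delta\to0$. Moreover,*

$$R(b)\longrightarrow\frac{L\ell'(v)}{m},\qquad m=\frac1{1-b}\int_0^{1-b}Q_Z(q)\,dq, \tag{2}$$

*where $Q_Z$ is the quantile function of $Z$.*

Intuitively, the intensity in this limit barely changes over one inter-arrival time. The optimal policy knows its value, while a history-independent policy must infer it from a single waiting time.

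### 5.2 Tightness

Choosing $L$ and $v$ in Lemma 5 gives our lower bounds.

**Theorem 6.** *The supremum of $R(b)$ over all budgets and all processes in Section 3 with exponential excitation is exactly $e$. With log-convex excitation it is exactly $4$. For each fixed $b\in(0,1)$, the corresponding suprema over processes are at least $e^\gamma$ and $2$.*

The constants $e$ and $4$ are approached with $b\to1$. By Lemma 1, all four lower bounds hold for every history-independent policy, even one tuned to the process. Table 1 collects the results.

| Excitation | Worst case over all budgets | Lower bound at each fixed budget |
|---|---|---|
| Exponential | $e$ | $e^\gamma$ |
| Log-convex | $4$ | $2$ |
| Bounded nonincreasing | between $4$ and $9/2$ | $2$ |

*Table 1: Cold starts of the best history-independent policy relative to the optimal policy at equal memory.*

### 5.3 Limits of the Guarantee

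Our last result shows that Theorem 4 needs more than monotone hazard rates, and that memory and cold starts cannot exchange roles.

**Theorem 7.**

1. *The ratio $R(1/2)$ is unbounded over mixtures of two Poisson processes.*
2. *Fix any Hawkes process as in Section 3 and any $M$. Some policy with positive memory has a cold-start rate that a TTL can match only with at least $M$ times as much memory.*

The policies in part 2 serve only a small fraction of requests warm.

## 6 Conclusion

At equal average memory, history can reduce cold starts by a factor of at most $e$ for exponential Hawkes processes and at most $4$ for log-convex ones, and both constants are sharp. This bounds how far apart the TTL and optimal trade-off curves of any such application can be. We have not determined the exact constant for general nonincreasing excitation, which lies in $[4,9/2]$, or the exact worst case at a fixed budget.

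## References

- A. Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability*, 1974.
- N. Carlsson and D. Eager. Worst-case bounds and optimized cache on $M^{th}$ request cache insertion policies under elastic conditions. arXiv:1812.07264, 2018.
- M. Carrasco, A. Ferragut, and F. Paganini. Optimal local storage policy based on stochastic intensities and its large scale behavior. arXiv:2412.00279, 2024.
- H. Che, Y. Tung, and Z. Wang. Hierarchical web caching systems: modeling, design and experimental results. *IEEE JSAC*, 2002.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.
- A. Ferragut, I. Rodríguez, and F. Paganini. Optimizing TTL caches under heavy-tailed demands. *SIGMETRICS*, 2016.
- A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 1974.
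- T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Annals of Applied Probability*, 2015.
- T. Jaisson and M. Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Annals of Applied Probability*, 2016.
- P. R. Jelenković. Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities. *Annals of Applied Probability*, 1999.
- B. Jiang, P. Nain, and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. *ACM TOMPECS*, 2018.
- A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
- R. K. Miller. On Volterra integral equations with nonnegative integrable resolvents. *Journal of Mathematical Analysis and Applications*, 1968.
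- S. Narayana and I. A. Kash. Keep-alive caching for the Hawkes process. *UAI*, 2023. arXiv:2309.03521.
- S. Narayana and I. A. Kash. Custom keep-alive cache policies. arXiv:2603.03091, 2026.
- N. K. Panigrahy, P. Nain, G. Neglia, and D. Towsley. A new upper bound on cache hit probability for non-anticipative caching policies. *ACM TOMPECS*, 2022.
- R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.
- D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

# Appendix

We write $(f*g)(s)=\int_0^sf(s-t)g(t)\,dt$, and integrals without limits are over $[0,\infty)$. We also set

$$r=\sum_{k\ge1}\mu^{*k},\qquad \psi(z)=z-1+e^{-z}.$$

Since $n<1$, the function $r$ is bounded and integrable. For $z\ge0$ we have $\max\{0,\,z^2/2-z^3/6\}\le\psi(z)\le z^2/2$.

## A Omitted Proofs from Section 4

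### A.1 Proof of Lemma 1

Given the history at an arrival, the next inter-arrival time has a nonincreasing hazard rate, so its survival function is log-convex. Mixtures preserve log-convexity by Hölder's inequality. Hence the survival function $S$ of a typical inter-arrival time also has a nonincreasing hazard rate $k$.

Suppose a policy caches with probability $\pi(x)$ at time $x$ after the last arrival. By the Palm inversion formula it uses memory $\bar\lambda\int\pi S$, and its warm-start rate is $\bar\lambda\int\pi kS$. Since $k$ is nonnegative and nonincreasing, the warm-start rate is maximized by spending the whole budget on an initial interval. ∎

### A.2 Proof of Lemma 2

Since $h$ is nonincreasing and $h(0)=\lambda(0)$,

$$\tau h(\tau)\le X\le\tau\lambda(0). \tag{3}$$

Given the arrivals before $0$, there is no arrival in $[0,\tau)$ with probability $e^{-X}$. On that event $\lambda(\tau)=h(\tau)$. Evaluating the TTL policy at time $\tau$ gives

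$$1-b=\mathbb E\,e^{-X},\qquad \mathrm{TTL}(b)=\mathbb E[h(\tau)e^{-X}]. \tag{4}$$

As a function of $\tau$, the first expectation decreases continuously and strictly from $1$ to $0$, which shows that $\tau_b$ is well defined. By (3),

$$\tau\,\mathrm{TTL}(b)\le\mathbb E[Xe^{-X}]=(1-b)\,G'(1).$$

Now take any policy with $q=\mathbb E[1-\pi(0)]\ge1-b=e^{-G(1)}$. Jensen's inequality for the probability measure $(1-\pi(0))\,d\mathbb P/q$ gives

$$\exp\Big(-\frac xq\,\mathbb E[(1-\pi(0))X]\Big)\le\frac{\mathbb E[(1-\pi(0))e^{-xX}]}{q}\le\frac{e^{-G(x)}}q .$$

Taking logarithms and using (3),

$$\tau\,\mathrm{cs}(\pi)\ge\mathbb E[(1-\pi(0))X]\ge\frac{q\,(G(x)+\log q)}x\ge\frac{(1-b)(G(x)-G(1))}{x}.$$

Dividing the two bounds proves the lemma. ∎

### A.3 The Cluster Equation

By Hawkes and Oakes [1974], the process is a union of independent clusters whose roots form a Poisson process of rate $\lambda_0$. Within a cluster, a point at time $t$ has children according to a Poisson process of intensity $\mu(\cdot-t)$ on $(t,\infty)$.

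Let $w\ge0$ be bounded and integrable. Let $e^{-\varphi_x(s)}$ be the expectation of $\exp(-x\sum w(-t_j))$, where the sum runs over the points before time $0$ in a cluster rooted at $-s$. The Laplace functional of a Poisson process, applied first to the children and then to the roots, gives

$$\varphi_x=xw+\mu*(1-e^{-\varphi_x}),\qquad
-\log\mathbb E\,e^{-x\sum_{t_j<0}w(-t_j)}=\lambda_0\int(1-e^{-\varphi_x}). \tag{5}$$

The right side of the first equation is a contraction in the supremum norm, so $\varphi_x$ is its unique bounded solution. It is integrable because $\varphi_x\le x(w+r*w)$. For each $s$ it is smooth and concave in $x>0$. Integrating the equation gives

$$\int\varphi_x=x\int w+n\int(1-e^{-\varphi_x}). \tag{6}$$

For Lemma 3, take $w(s)=\int_s^{s+\tau}\mu$, so that $X=\lambda_0\tau+\sum_{t_j<0}w(-t_j)$. Then

$$\frac{G(x)}{\lambda_0}=x\tau+\int(1-e^{-\varphi_x})=cx+\frac1n\int\varphi_x, \tag{7}$$

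where $c=\tau-\frac1n\int w$. We have $c\ge0$ because $w\le\tau\mu$.

### A.4 Proof of Lemma 3, Part 1

Here $w(s)=w(0)e^{-\beta s}$. Differentiating (5) in $s$ gives

$$\partial_s\varphi_x=-(\beta-\alpha)\varphi_x-\alpha\psi(\varphi_x),\qquad\varphi_x(0)=xw(0).$$

Since $\alpha<\beta$, the solution decreases to $0$. A change of variables yields

$$\int\varphi_x=\int_0^{xw(0)}\frac{z\,dz}{(\beta-\alpha)z+\alpha\psi(z)}. \tag{8}$$

Therefore, with $z=xw(0)$,

$$x\frac{d}{dx}\int\varphi_x=\Big(\frac{\beta-\alpha}{z}+\alpha\frac{\psi(z)}{z^2}\Big)^{-1}.$$

This is increasing in $z$, because $\psi(z)/z^2=\int_0^1(1-t)e^{-zt}\,dt$ is decreasing. The claim follows from (7). ∎

### A.5 Proof of Lemma 3, Part 2

For $f:(0,\infty)\to(0,\infty)$, write $f^\circ(y)=1/f(1/y)$. Let $\mathcal C$ be the class of $f$ for which $f^\circ$ is concave. For smooth $f$,

$$f\in\mathcal C\iff z^2f'(z)/f(z)^2\ \text{ is nondecreasing}, \tag{9}$$

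since this expression equals $(f^\circ)'(1/z)$.

**Step 1: closure properties.** The class $\mathcal C$ contains the identity. It is closed under positive multiples and under pointwise limits that are positive and finite.

It is closed under composition, because $(f\circ g)^\circ=f^\circ\circ g^\circ$ and a positive concave function on $(0,\infty)$ is nondecreasing.

It is also closed under sums and integrals. Suppose $F=\int f_t\,d\nu(t)$ is positive and finite, with each $f_t\in\mathcal C$. By Cauchy–Schwarz,

$$F^\circ(y)=\Big(\int\frac{d\nu(t)}{f_t^\circ(y)}\Big)^{-1}=\min\Big\{\int a(t)^2f_t^\circ(y)\,d\nu(t):\int a\,d\nu=1\Big\},$$

which is a minimum of concave functions.

**Step 2: the function $f(z)=z+1-e^{-z}$ belongs to $\mathcal C$.** By (9), we need $2f'(f-zf')+zff''\ge0$. Multiplying the left side by $e^z$ gives

$$\big[2(e^z-1-z)-z^2\big]-\big[z-2+(2+z)e^{-z}\big].$$

The first bracket is at least $z^3/3$. The second bracket and its derivative vanish at $0$, and its second derivative is $ze^{-z}\le z$. So it is at most $z^3/6$.

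**Step 3: positivity.** We include the proof of the following classical fact. Let $g$ be positive and continuous, with $g/\mu$ nondecreasing. Then a continuous solution of $y+\mu*y=g$ is positive.

We have $y(0)=g(0)>0$. Suppose $s$ is the first zero of $y$, and let $s'<s$. For $t\le s'$, log-convexity gives $\mu(s-t)/\mu(s)\le\mu(s'-t)/\mu(s')$. Hence

$$0=\frac{g(s)}{\mu(s)}-\int_0^s\frac{\mu(s-t)}{\mu(s)}\,y(t)\,dt\ \ge\ \frac{y(s')}{\mu(s')}-\frac{\mu(0)}{\mu(s)}\int_{s'}^sy(t)\,dt .$$

Thus $y(s')\le\frac{\mu(0)^2}{\mu(s)}\int_{s'}^sy$ for all $s'<s$. Grönwall's inequality, run backward from $s$, forces $y=0$ on $[0,s]$. This is a contradiction.

**Step 4: rewriting the cluster equation.** Let $\kappa$ and $\tilde w$ solve

$$\kappa+\mu*\kappa=\mu,\qquad \tilde w+\mu*\tilde w=w .$$

Their Neumann series converge uniformly and in $L^1$, so both are bounded, continuous and integrable. The ratio $w(s)/\mu(s)=\int_0^\tau\mu(s+t)/\mu(s)\,dt$ is nondecreasing by log-convexity. Step 3, with $g=\mu$ and $g=w$, shows that $\kappa$ and $\tilde w$ are positive. Also $\int\kappa=n/(1+n)<1/2$.

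Adding $\mu*\varphi_x$ to both sides of (5) gives $\varphi_x+\mu*\varphi_x=xw+\mu*f(\varphi_x)$, with $f$ as in Step 2. Inverting the operator on the left,

$$\varphi_x=x\tilde w+\kappa*f(\varphi_x).$$

Since $f$ is $2$-Lipschitz, the right side is a contraction. Its iterates starting from $x\tilde w$ therefore converge to $\varphi_x$.

By Steps 1 and 2, for each $s$, every iterate belongs to $\mathcal C$ as a function of $x$. So does the limit $\varphi_x(s)$, and then so does $G$ by (7). Finally, (9) shows that $x^2G'/G^2$ is nondecreasing. Since $G$ is increasing, $x^2G'$ is nondecreasing too. ∎

### A.6 Proof of Lemma 3, Part 3

For $0\le y\le a\le1$, define

$$D(a,y)=\frac{y}{\frac52-\frac ya-\frac y4},\qquad D(0,0)=0 .$$

Then $\frac25y\le D\le\frac45y$.

The function $D_0=y/(\frac52-\frac ya)$ is convex, being the perspective of the convex function $t\mapsto t/(\frac52-t)$. It takes values in $[0,2/3]$, and $D=D_0/(1-D_0/4)$ is an increasing convex function of it. Hence

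$$K=\{(a,y,d):0\le y\le a\le1,\ d\ge D(a,y)\}$$

is closed and convex. It contains $(0,0,0)$ and $(1,1,4/5)$.

**Invariance.** We claim that $K$ is preserved by

$$T(a,y,d)=\big(1-e^{-a},\ ye^{-a},\ e^{-a}(1-e^{-d})\big).$$

The first two coordinates satisfy their constraints because $ae^{-a}\le1-e^{-a}$. The case $y=0$ is immediate.

For $y>0$, monotonicity in $d$ lets us assume $d=D(a,y)$. Then $d\le4a/5$ and $\frac1d+\frac1a+\frac14=\frac5{2y}$. The image lies in $K$ exactly when

$$\frac1{1-e^{-d}}+\frac1{e^a-1}+\frac{e^{-a}}4\le\frac1d+\frac1a+\frac14 .$$

The first two terms sum to $\frac12\coth\frac d2+\frac12\coth\frac a2$. Since $\coth t\le1/t+t/3$, it suffices to show $(a+d)/12\le(1-e^{-a})/4$. This holds because $a+d\le9a/5$, while $1-e^{-a}\ge(1-1/e)a\ge3a/5$ on $[0,1]$.

**Induction.** Iterate (5) starting from $\varphi^{(0)}_x=0$, and set

$$P_k(s)=\Big(\varphi^{(k)}_1(s),\ \partial_x\varphi^{(k)}_x(s)\big|_{x=1},\ \varphi^{(k)}_{9/5}(s)-\varphi^{(k)}_1(s)\Big).$$

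Then $P_0=0$ and

$$P_{k+1}(s)=w(s)\,(1,1,4/5)+\int_0^s\mu(t)\,T(P_k(s-t))\,dt .$$

The total weight on the right is $\int_0^{s+\tau}\mu<1$. Assigning the remaining weight to the origin shows by induction that $P_k(s)\in K$.

The iterates are concave in $x$ and converge to the smooth function $\varphi_x(s)$, so their derivatives also converge. The corresponding triple $P(s)$ for $\varphi_x$ therefore lies in $K$, as does $T(P(s))$. Since $D\ge\frac25y$,

$$e^{-\varphi_1(s)}-e^{-\varphi_{9/5}(s)}\ \ge\ \tfrac25\,\partial_x\big(1-e^{-\varphi_x(s)}\big)\Big|_{x=1}.$$

Integrate over $s$ and use the first expression in (7), whose linear term satisfies $\frac45\tau\ge\frac25\tau$. Differentiation under the integral is justified by $0\le\partial_x\varphi_x\le w+r*w$. ∎

### A.7 Proofs of Theorem 4 and Its Corollaries

**Theorem 4.** For exponential $\mu$, Lemma 3 gives $G(e)-G(1)\ge G'(1)\int_1^e x^{-1}dx=G'(1)$. For log-convex $\mu$, it gives $G(2)-G(1)\ge G'(1)\int_1^2x^{-2}dx=G'(1)/2$. Apply Lemma 2 with $x=e$ and $x=2$ respectively. In the general case, apply it with $x=9/5$ and use part 3 of Lemma 3. ∎

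**Corollary 4.1.** Fix an application and average the joint policy over the other applications' histories. By independence, this gives a single-application policy with the same memory and cold-start rate. Apply Theorem 4. Memory $0$ or $1$ is matched exactly by $\tau=0$ or $\tau=\infty$. ∎

**Corollary 4.2.** Let $k=\lfloor bN\rfloor$. At time $0$, let $a_i$ be the time since the last request for application $i$, and let $\lambda_i(0)$ be its intensity.

Under LRU, application $1$ is absent exactly when $a_1$ exceeds the $k$-th smallest of $a_2,\dots,a_N$. By (4), the $a_i$ have a continuous, strictly increasing distribution function, so this order statistic converges almost surely to $\tau_b$. By dominated convergence, the miss rate per application tends to $\mathbb E[\lambda_1(0)\mathbf 1\{a_1>\tau_b\}]=\mathrm{TTL}(b)$.

The optimal causal policy leaves out the $N-k$ smallest intensities. Their sum divided by $N$ tends almost surely to the integral in (1), by convergence of empirical quantiles. It is bounded by the sample mean, which is uniformly integrable. So its expectation also tends to $\mathrm{OPT}(b)$. ∎

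## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5

Apply (5) with $w=\mu$ and $x=u$, and write $\varphi$ for the solution. Then $\mathbb E\,e^{-u\lambda(0)}=e^{-\lambda_0\Psi(u)}$, where by (6)

$$\Psi(u)=u+\int(1-e^{-\varphi})=\frac1n\int\varphi=\frac{u-\int\psi(\varphi)}{1-n}. \tag{10}$$

For convergence in distribution, it suffices to prove that for every $v>0$,

$$(1-n)A\,\Psi(v/A)\longrightarrow\ell(v). \tag{11}$$

**Family (E).** Take $A=1/(2\delta)$. Equation (8) applies with $\beta=1$ and $\alpha=w(0)=n$. Substituting $z=2\delta y$,

$$(1-n)A\,\Psi(v/A)=\frac1n\int_0^{nv}\frac{dy}{1+n\,\psi(2\delta y)/(2\delta^2y)}\longrightarrow\int_0^v\frac{dy}{1+y}$$

by bounded convergence.

**Family (P), Step 1: the function $r$.** Let $p(s)=\frac12(1+s)^{-3/2}$, a completely monotone probability density. Put $r_0=\sum_{k\ge1}p^{*k}$, so that $r(s)=e^{-\delta s}r_0(s)$. The function $r_0$ is continuous and positive, with $r_0(0)=1/2$. Its Laplace transform satisfies $1/\hat r_0=1/\hat p-1$.

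We use two standard facts [Schilling et al., 2012, Chapters 2 and 7]:

- The Laplace transforms of locally integrable completely monotone functions on $[0,\infty)$ are exactly the Stieltjes functions that vanish at infinity.
- A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function.

Thus $1/\hat p$ is a complete Bernstein function. It remains one after we subtract its value $1$ at the origin. So $\hat r_0$ is Stieltjes and vanishes at infinity, and $r_0$ is completely monotone. In particular, $r_0$ is nonincreasing and convex.

As $z\to0$,

$$1-\hat p(z)=z\int e^{-zs}(1+s)^{-1/2}ds\sim\sqrt{\pi z},$$

so $\hat r_0(z)\sim(\pi z)^{-1/2}$. For a monotone function, a transform asymptotic to $Cz^{-1/2}$ at zero implies that the function is asymptotic to $C(\pi s)^{-1/2}$ at infinity [Feller, 1971, XIII.5, Theorem 4]. Hence $r_0(s)$ lies between two positive constant multiples of $(1+s)^{-1/2}$. We take

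$$A=\tfrac12\int r^2,$$

which therefore tends to infinity as $\delta\to0$.

**Step 2: a uniform estimate.** Below, $C$ denotes absolute constants. We claim that for all $s$ and $\delta$,

$$\int_0^s\Big(\frac{r(s-t)}{r(s)}-1\Big)r(t)^2\,dt\le C. \tag{12}$$

Since $r(s)=e^{-\delta s}r_0(s)$, the integrand is at most

$$\Big(\frac{r_0(s-t)}{r_0(s)}-1\Big)r_0(t)^2+\big(e^{-\delta t}-e^{-2\delta t}\big)r_0(t)^2 .$$

The second term has integral at most $C\int(e^{-\delta t}-e^{-2\delta t})\,t^{-1}dt=C\log2$.

For the first term on $t\le s/2$, convexity gives $r_0(s-t)-r_0(s)\le(2t/s)\,r_0(s/2)$. The term is then at most $C/s$, and its integral is at most $C$.

On $t>s/2$, we have $r_0(t)^2/r_0(s)\le C(1+s)^{-1/2}$, while $\int_{s/2}^sr_0(s-t)\,dt\le C(1+s)^{1/2}$. This proves (12).

**Step 3: a Riccati equation.** Equation (5) reads $\varphi-\mu*\varphi=u\mu-\mu*\psi(\varphi)$. Inverting the operator on the left gives

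$$\varphi=ur-r*\psi(\varphi).$$

In particular, $0\le\varphi\le ur$. Let $U(s)=u-\int_0^s\psi(\varphi)$. Then

$$r(s)U(s)-\varphi(s)=\int_0^s\big(r(s-t)-r(s)\big)\,\psi(\varphi(t))\,dt .$$

Since $\psi(\varphi)\le u^2r^2/2$, estimate (12) gives $0\le rU-\varphi\le Cu^2r$. It follows that $0\le U\le u$. Using $r\le1/2$,

$$0\le\tfrac12r^2U^2-\psi(\varphi)\le rU(rU-\varphi)+\tfrac16\varphi^3\le Cu^3r^2 .$$

Now set $u=v/A$ and $y=AU$. Change time to $\sigma=\frac1{2A}\int_0^sr^2$, which ranges over $[0,1)$. Since $U'=-\psi(\varphi)$,

$$\frac{dy}{d\sigma}=-y^2+\eta(\sigma),\qquad y(0)=v,\qquad 0\le\eta\le Cv^3/A .$$

The solution with $\eta=0$ is $y_0(\sigma)=v/(1+v\sigma)$. We have $(y-y_0)'=-(y+y_0)(y-y_0)+\eta$ and $y+y_0\ge0$, so $|y-y_0|\le Cv^3/A$. By (10), the limit of $y$ as $\sigma\to1$ is $(1-n)A\,\Psi(v/A)$. This proves (11).

**The ratio.** Both families satisfy $\mu(s+t)\ge e^{-2t}\mu(s)$. Hence, for any window $\tau$, both $h(\tau)$ and $X/\tau$ lie between $e^{-2\tau}\lambda(0)$ and $\lambda(0)$.

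By (4), for every $v'>0$ the memory of the window $v'/A$ tends to $1-e^{-L\ell(v')}$. Since $\ell$ is strictly increasing, $A\tau_b\to v$. Using (4) again, with the bounded continuous function $z\mapsto ze^{-vz}$,

$$\mathrm{TTL}(b)/A\longrightarrow\mathbb E[Ze^{-vZ}]=(1-b)\,L\ell'(v).$$

The quantile functions of $\lambda(0)/A$ converge almost everywhere to $Q_Z$, and for small $\delta$ they are uniformly bounded on $(0,1-b]$. By (1), $\mathrm{OPT}(b)/A\to(1-b)m$. Finally, $m>0$ because $\mathbb P(Z=0)<\mathbb E\,e^{-vZ}=1-b$. This gives (2). ∎

### B.2 Proof of Theorem 6

The upper bounds are Theorem 4. For the lower bounds, it suffices to choose $L$ and $v$ so that the limit in (2) approaches each stated constant.

**All budgets.** Let $I(u)=\ell(u)-u\ell'(u)$, and suppose that $I(u)<\ell(v)$. Choose $\eta>0$ with $I(u)+u\eta<\ell(v)$.

Tilt the law of $Z$ by the density $e^{-uZ+L\ell(u)}$. Under the tilted law, $Z$ has mean $L\ell'(u)$ and variance $-L\ell''(u)$. By Chebyshev's inequality, the event $|Z/L-\ell'(u)|\le\eta$ has tilted probability at least $1/2$ for large $L$. Undoing the tilt, for large $L$,

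$$\mathbb P\big(Z\le L(\ell'(u)+\eta)\big)\ge\tfrac12e^{-L(I(u)+u\eta)}>e^{-L\ell(v)}=1-b .$$

Thus $m\le L(\ell'(u)+\eta)$. Letting $\eta\to0$, the supremum of $R$ is at least $\ell'(v)/\ell'(u)$ whenever $I(u)<\ell(v)$.

For (E), take $u=\theta v$ with $0<\theta<e$. As $v\to\infty$, we have $I(u)-\ell(v)\to\log\theta-1<0$, and

$$\frac{\ell'(v)}{\ell'(u)}=\frac{1+\theta v}{1+v}\longrightarrow\theta .$$

Letting $\theta\to e$ gives the bound $e$.

For (P), take $u=2v$. Then $I(u)=4v^2/(1+2v)^2<v/(1+v)$ for every $v$, and

$$\frac{\ell'(v)}{\ell'(u)}=\Big(\frac{1+2v}{1+v}\Big)^2\longrightarrow4 .$$

**Fixed budget.** Fix $b$, set $L=-\log(1-b)/\ell(v)$, and let $v\to\infty$. Let $z$ be the $(1-b)$-quantile of $Z$.

For (E), we have $L\to0$ and

$$\mathbb P(Z\le t)=\frac{t^L}{\Gamma(1+L)}\int_0^1Ly^{L-1}e^{-ty}\,dy .$$

By Jensen's inequality the integral lies in $[e^{-Lt},1]$. Hence $\Gamma(1+L)^{1/L}\,\mathbb P(Z\le t)^{1/L}$ lies in $[te^{-t},t]$. Since $(1-b)^{1/L}=1/(1+v)$ and $\Gamma(1+L)^{1/L}\to e^{-\gamma}$, we obtain $z\sim e^{-\gamma}/v$.

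On $[0,z]$ the density of $Z$ is proportional to $t^{L-1}$, up to a factor in $[e^{-z},1]$. So $m\sim Lz/(1+L)\sim Lz$, and $L\ell'(v)/m\to e^\gamma$.

For (P), we have $e^{-L}\to1-b$. The law of $Z$ has an atom $e^{-L}$ at zero and density $Le^{-L}(1+O(t))$ at small $t>0$, uniformly for bounded $L$. The mass needed beyond the atom is

$$1-b-e^{-L}=e^{-L}\big(e^{L/(1+v)}-1\big)\sim Le^{-L}/v .$$

So $z\sim1/v$ and $m\sim Lz^2/2$. Since $\ell'(v)\sim1/v^2$, we get $L\ell'(v)/m\to2$. ∎

### B.3 Proof of Theorem 7

**Part 1.** Choose the rate of a Poisson process once, to be $\varepsilon$ or $1$ with equal probability. The infinite history reveals the rate, so the conditional hazard rate is constant and $\mathrm{OPT}(1/2)=\varepsilon/2$.

The window with memory $1/2$ satisfies $e^{-\tau}+e^{-\varepsilon\tau}=1$, which forces $\tau\to\infty$ as $\varepsilon\to0$. Its cold-start rate is at least $e^{-\tau}/2$. Therefore $R(1/2)\ge(1-e^{-\varepsilon\tau})/\varepsilon\to\infty$.

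**Part 2.** By (3) and (4), the warm-start rate of the window $\tau$ is

$$\bar\lambda-\mathbb E[h(\tau)e^{-X}]\le\mathbb E[\lambda(0)-h(\tau)]+\mathbb E[h(\tau)X]\le\tau\big(\mu(0)\bar\lambda+\mathbb E[\lambda(0)^2]\big).$$

The second moment is finite by (10), since $\int\psi(\varphi)\le\frac12u^2\int r^2$. The warm-start rate is also at most $\bar\lambda$, while the memory is at least $1-e^{-\lambda_0\tau}$. So for a constant $C$ depending only on the process, every TTL earns at most $C$ warm starts per unit of memory.

The variable $\lambda(0)$ is unbounded, because arbitrarily many roots can arrive just before time $0$. The policy that caches exactly when $\lambda(t)>MC$ therefore has positive memory, and it earns at least $MC$ warm starts per unit of memory. A TTL needs at least $M$ times that memory to match it. ∎
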